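# WORST-CASE TARGETS UNDER PREDICTIVE COMPRESSION: CONCEALMENT, SHARP CONSTANTS, AND PRIOR-FREE COLLAPSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How well can an uncertain target hide the quality of the sensor that measures it? A diffuse Gaussian target is known to make the predictive law insensitive to the noise level, so that predictive compression discards measurement quality. We determine the limits of this effect over all target priors in all dimensions. Predictive Fisher information about the noise variance is at least $4d/(d+8)$ times the squared Bayes shrinkage rate. The constant is sharp for $d=1$ and as $d\to\infty$, and the Gaussian is never the worst case. We then prove a dimension-free Hellinger inequality between any two noise levels, with no moment or shape assumption. In high dimension, the exact trade-off between shrinkage and predictive overlap is a quarter circle. These results give a sharp all-encoder bound for unrestricted decoders. They also show that the least information gain at which epistemic fidelity costs extra rate, at predictive tolerance $D$, is $\frac14\log(1/D)+O(1)$ nats per coordinate, uniformly in the dimension.

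## 1 INTRODUCTION

A representation can forecast a measurement accurately without recording how informative that measurement will be. The recent paper (1) quantifies this gap by the *epistemic excess rate* $\Delta R_E$ and identifies a mechanism behind it. A scalar Gaussian target of variance $M$, measured with noise variance $t$, has predictive law $\mathcal N(0,M+t)$. Ignoring $t$ costs only $O(M^{-2})$ in predictive KL. Consequently $\Delta R_E>0$ at tolerance $D$ once $M$ exceeds a constant times $D^{-1/2}$.

The concealment is done by the prior, which is Gaussian throughout that analysis. We ask which prior conceals best. Could a different target hide the sensor with much less uncertainty? Could a prior improve estimation substantially while leaving the noise level almost invisible?

Both answers are negative. Let $p_t$ be the predictive law of a $d$-dimensional measurement with noise variance $t$. Write its Bayes risk per coordinate as $t-t^2j(t)$. Our main inequality is

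$$\boxed{\ \|\sqrt{p_s}-\sqrt{p_t}\|_2\ \ge\ c_0\,(t-s)\,j(t)\qquad(0<s<t),\ }$$

with one constant $c_0>0$ for every prior and every dimension. Thus a prior that helps to denoise must reveal the noise level.

We also identify the best concealers. In dimension one the extremal shape is $\operatorname{sech}^3$. In high dimension it is a Gaussian scale mixture with Gamma(3) variance. At equal shrinkage, this mixture reveals about $d/8$ times less Fisher information than a Gaussian.

Two earlier results are closest. Bobkov (3) proves a one-dimensional differential inequality with constant $1/3$. We obtain the sharp constant $16/9$ and an inequality in every dimension. Shen (11) separates noisy marginals for strongly log-concave priors, uses variance mixtures to hide the noise level, and proposes direct separation estimates as a route to other priors. The boxed inequality is such an estimate for all priors.

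## 2 Setup: Arbitrary Targets and Unrestricted Decoders

We use the model of (1) with a general target. The history $H=(U,V)$ has independent components $U\sim\mathcal N(0,\sigma_U^2)$ and $V\sim\mathcal N(0,\sigma_V^2)$. The future observation $Y^+=(Y_P,Y_E)$ is

$$Y_P=U+N_P,\qquad Y_E=\Theta+\sqrt N\,G,\qquad N=\sigma_0^2e^{cV},\quad c\ne0.$$

Here $N_P\sim\mathcal N(0,\tau^2)$, $G\sim\mathcal N(0,I_d)$, and $\Theta\sim\pi$ for an arbitrary probability measure $\pi$ on $\mathbb R^d$. The variables $H,N_P,G,\Theta$ are independent.

Write $P_t\mu=\mu*\mathcal N(0,tI_d)$ and $p_t=P_t\pi$. The characteristic function of $\pi$ is nonzero near the origin, so $p_t$ determines $t$. Every prior therefore gives a Type-II experiment in the sense of (1): measurement quality is recoverable from the uncompressed predictive law.

For a stochastic encoding $Z$ of $H$, the optimal predictive-KL and squared log-Fisher distortions are

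$$D_P^*(Z)=I(H;Y^+\mid Z)\ \ge\ I(N;Y_E\mid Z),\qquad D_E^*(Z)=\operatorname{mmse}(\log N\mid Z).$$

Predictive decoders are unrestricted, so lower bounds on $D_P^*$ apply to every decoder family. Let $R_P(D)$ be the infimum of $I(H;Z)$ subject to $D_P^*\le D$. Let $R_{P,E}(D,D_E)$ also impose $D_E^*\le D_E$, and put $\Delta R_E=R_{P,E}-R_P$. Fine quantization of $H$ makes both rates finite at positive tolerances. All logarithms are natural.

**Definition 1** (Shrinkage rate and predictive sensitivity)**.** *With $J(p)=\int|\nabla p|^2/p$, put*

$$j(t)=\frac{J(p_t)}d,\qquad g(t)=\int\frac{(\partial_tp_t)^2}{p_t}=\frac14\int\frac{(\Delta p_t)^2}{p_t},\qquad \kappa_d=\inf_{\pi,\,t>0}\frac{g(t)}{j(t)^2}.$$

By Brown's identity (4), $tj(t)$ is the fraction of the raw measurement's squared error that the Bayes estimator removes. The predictive metric in the context direction is $g_V=c^2N^2g(N)$. For $\pi=\mathcal N(0,MI_d)$, we have $j(t)=1/(M+t)$ and $g=\frac d2j^2$.

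## 3 Worst-Case Predictive Geometry

**Theorem 2** (Sharp local concealment)**.** *For every $d\ge1$,*

$$\boxed{\ \frac{4d}{d+8}\le\kappa_d\le\frac{4d}9.\ }$$

*For $d\ge3$, also $\kappa_d\le4d^2/(d-2)^2$. In particular, $\kappa_1=4/9$, $\kappa_d\to4$, and $4/9\le\kappa_d\le6$ for all $d$.*

The lower bound follows by completing a square in the Bochner identity. The first upper bound is approached by product priors with marginal density proportional to $\operatorname{sech}^3$. The second uses $\Theta=\sqrt X\,G'$, where $X\sim\mathrm{Gamma}(3)$ and $G'$ is an independent standard Gaussian (Appendix B).

Since $4d/9<d/2$, the isotropic Gaussian is not extremal in any dimension. At fixed shrinkage its sensitivity grows linearly in $d$, whereas the worst-case sensitivity stays bounded.

## 4 Global Separation of Noise Levels

Write $\operatorname{Hel}(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. Integrating Theorem 2 bounds the length of the curve $t\mapsto\sqrt{p_t}$ from below. Compression bounds require the distance between its endpoints, which needs a separate argument.

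### 4.1 A dimension-free inequality

**Theorem 3** (Global concealment bound)**.** *There are absolute constants $C,c_0>0$ such that, for every $d$, every $\pi$, and all $0<s<t$, the distance $\eta=\operatorname{Hel}(p_s,p_t)$ satisfies*

$$(t-s)j(t)\le\frac2{\sqrt{\kappa_d}}\,\eta+C\eta^{12/11}.$$

*The leading coefficient is optimal in each dimension. Moreover,*

$$c_0^2(t-s)^2j(t)^2\ \le\ \eta^2\ \le\ \frac d4(t-s)j(s).$$

The proof adds noise with a random variance, which makes the curve nearly straight. The main step shows that this operation preserves shrinkage whenever the two original laws are close (Appendix C).

### 4.2 The exact high-dimensional trade-off

**Theorem 4** (Shrinkage–overlap circle)**.** *Put $a=(t-s)j(t)$ and $B=\int\sqrt{p_sp_t}$. For every $d$, every $\pi$, and all $0<s<t$,*

$$B\le\sqrt{1-a^2}+\sqrt{2/d}\,\sqrt{1-B^2}.$$

*For each $a_0\in(0,1)$, taking the supremum over priors and noise levels gives*

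$$\boxed{\ \lim_{d\to\infty}\ \sup\{B:\ a\ge a_0\}=\sqrt{1-a_0^2}.\ }$$

The upper bound is a van Trees argument (6) carried out on the overlap of two distributions. Achievability uses a lattice analogue of the Gamma(3) mixture (Appendix D).

## 5 Consequences for Predictive Compression

### 5.1 The least predictive cost of forgetting the sensor

For the next theorem only, $N$ is any function of $V$ with values in $(0,b]$. Fix a reference noise level $b_*>b$.

**Theorem 5** (Sharp all-encoder bound)**.** *As $x\downarrow0$, uniformly over encoders $Z$,*

$$\boxed{\ \inf_{\pi:\,j(b_*)=x}I(N;Y_E\mid Z)=\Big(\frac{\kappa_d}2+o(1)\Big)x^2\operatorname{mmse}(N\mid Z).\ }$$

*In the lower bound, the $o(1)$ term is also uniform in $d$.*

The proof is in Appendix E.1. In dimension one the coefficient is exactly $2/9$. For comparison, the Gaussian bound $\operatorname{Var}(N)/(4M^2)$ in (1) has coefficient $1/4$.

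### 5.2 Collapse and the critical information gain

We return to lognormal $N$. Define the information gain of a unit-noise measurement and its effective variance by

$$\mathcal I(\pi)=I(\Theta;\Theta+G),\qquad\Lambda=e^{2\mathcal I(\pi)/d}.$$

If the average coordinate variance of $\Theta$ is $M$, then $\Lambda\le1+M$.

**Theorem 6** (Prior-free collapse and its sharp scale)**.**

*(a) For each $\alpha\in(0,1)$ there is $K$, depending only on $\alpha$ and the law of $N$, such that*

$$D_E^*(Z)\le K\big(\Lambda^2D_P^*(Z)\big)^\alpha$$

*for every dimension, every prior with $\Lambda<\infty$, and every encoder. Hence $\Delta R_E(D,D_E)=0$ whenever $D_E\ge K(\Lambda^2D)^\alpha$.*

*(b) Fix $0<D_E<c^2\sigma_V^2$. Uniformly over $d\ge1$ and $0<D\le\min\{1,\frac12\log(1+\sigma_U^2/\tau^2)\}$,*

$$\boxed{\ \frac1d\inf\{\mathcal I(\pi):\Delta R_E(D,D_E)>0\}=\frac14\log\frac1D+O(1).\ }$$

*The infimum of the average target variance over the same priors is of order $D^{-1/2}$.*

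Theorem 3 and Stam's inequality give collapse. The Gamma(3) mixture gives separation at the matching scale in every dimension (Appendix E.2).

**What this establishes.** The sufficient condition $M\gtrsim D^{-1/2}$ of (1) is necessary, up to a constant, for every prior and dimension. Separation at a small predictive tolerance can occur only for measurements that are highly informative about their target.

## 6 Related Work and Discussion

The epistemic excess rate and the Gaussian suppression mechanism come from (1). Its collapse theorem is stated through an abstract distortion modulus. Theorem 6 supplies a quantitative modulus for all target priors.

Bobkov (3, Theorem 1.3) proves $\int(p'')^2/p\ge J(p)^2/3$ on the line. Theorem 2, together with his continuity result (3, Theorem 1.4), replaces $1/3$ by the optimal $16/9$. Our local proof uses the trace inequality as in Villani (13) and integration by parts in the style of Jüngel and Matthes (9). Ito and Dechant (8) bound the speed of an observable using temporal Fisher information and the observable's variance. Theorem 2 bounds entropy production along the heat flow with no variance term.

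Kadkhodaie et al. (10) show that low intrinsic dimension makes the noise level estimable. Shen (11) obtains minimax rates for that class, up to logarithms, and for strongly log-concave priors. Those bounds improve with dimension, which Theorem 4 shows is impossible for general priors. Concealment by a lattice variance mixture is taken from (11), where the weights are uniform. Our Gamma and lattice weights are the classical ground-state densities of the half-line Coulomb problem and its discrete version. The new point is their asymptotic optimality among all priors.

**Limitations.** For finite $d\ge2$, we bound $\kappa_d$ but do not determine it. The constant $c_0$ and the exponent $12/11$ are not optimized. The noise is Gaussian and isotropic, and some such restriction is needed. If two sensors observe the same $\mathcal N(0,M)$ scalar, exchanging their noise variances $u,v$ costs predictive KL

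$$\frac{(u-v)^2}{2(M(u+v)+uv)}\longrightarrow0\qquad(M\to\infty),$$

although $J\to2/(u+v)>0$.

## 7 Conclusion

A target can conceal the noise level of its sensor only to the extent that its prior fails to improve estimation. This holds with a dimension-free constant. It fixes, for all priors at once, the scale at which predictive and epistemic fidelity can separate.

## A Gaussian-Channel Foundations

### A.1 Scores and integration by parts

Let $\nu=P_t\mu$ be the law of $Y=X+\sqrt t\,G$. Put

$$\rho=\nabla\log\nu,\qquad A=\nabla\rho,\qquad q=|\rho|^2.$$

Differentiating the Gaussian kernel gives

$$\rho(Y)=-t^{-1/2}\,\mathbb E[G\mid Y],\qquad A(Y)=t^{-1}\big(\operatorname{Cov}(G\mid Y)-I\big)\succeq-t^{-1}I.\tag{A.1}$$

Each ratio $\partial^\beta\nu/\nu$ is a conditional expectation of a polynomial in $G$. Thus $\rho$ and its derivatives have all moments under $\nu$, and cutoffs justify the integrations by parts below. Conditional Jensen also shows that $j(t)\le1/t$ and that $j$ and $g$ are nonincreasing.

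For a vector field $v$, let $\mathcal Dv=\operatorname{div}v+v\cdot\rho$, so that $\mathbb E_\nu[f\,\mathcal Dv]=-\mathbb E_\nu[\nabla f\cdot v]$. Since $\partial_i\mathcal Dv=\mathcal D(\partial_iv)+(Av)_i$, two integrations by parts give the Bochner identity

$$\mathbb E_\nu(\mathcal Dv)^2=\mathbb E_\nu\big[\operatorname{tr}((\nabla v)^2)-v^\top Av\big].\tag{A.2}$$

It holds for smooth compactly supported $v$ and for $v=\rho$. When $t=1$, it gives

$$\mathbb E_\nu\mathcal Dv=0,\qquad\mathbb E_\nu(\mathcal Dv)^2\le\mathbb E_\nu\big[|\nabla v|^2+|v|^2\big],\tag{A.3}$$

where matrix norms are Frobenius norms. Cutoff approximation extends (A.3) to every smooth $v$ for which the right side is finite.

For differential entropy $h$, we use de Bruijn's identity $\frac{d}{dt}h(P_t\mu)=\frac12J(P_t\mu)$ when $\mu$ has finite variance. We also use Stam's inequality $J(p)\ge2\pi e\,d\,e^{-2h(p)/d}$ (12).

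### A.2 Hellinger and entropy estimates

Hellinger distance contracts under convolution, and its square is jointly convex. For $\psi=\sqrt\nu$, Jensen and Plancherel give

$$\int\psi\sqrt{P_u\psi^2}\ \ge\ \langle\psi,P_u\psi\rangle\ \ge\ 1-\tfrac u2\|\nabla\psi\|_2^2.$$

Therefore

$$\operatorname{Hel}^2(\nu,P_u\nu)\le uJ(\nu)/4.\tag{A.4}$$

Let $f\ge0$ be a random variable with mean $m$, let $f'$ be an independent copy, and put $\operatorname{Ent}f=\mathbb E[f\log(f/m)]$. Then

$$\operatorname{Ent}f\ge\tfrac12\,\mathbb E(\sqrt f-\sqrt{f'})^2,\tag{A.5}$$

because $f\log(f/m)-f+m\ge(\sqrt f-\sqrt m)^2$. If $\inf f\ge\lambda\sup f>0$, Taylor's theorem gives

$$\operatorname{Ent}f\ge\frac{\operatorname{Var}f}{2\sup f}\ge\lambda\,\mathbb E(\sqrt f-\sqrt{f'})^2.\tag{A.6}$$

If $f$ equals $u$ or $v$ with equal probabilities, the two-point log-Sobolev inequality (7) states that

$$\operatorname{Ent}f\le\tfrac12(\sqrt u-\sqrt v)^2.\tag{A.7}$$

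## B Local Geometry Proofs

### B.1 Lower bound in Theorem 2

*Proof.* Take expectations under $\nu=p_t$, and put $w=\Delta\nu/\nu=\operatorname{tr}A+q$. Then $\mathbb Ew=0$, $\mathbb Ew^2=4g$, and $\mathbb Eq=dj$.

Integration by parts gives $\mathbb E[qw]=-2\,\mathbb E[\rho^\top A\rho]$. Applying (A.2) to $v=\rho$ therefore yields

$$\mathbb Ew^2-\tfrac12\mathbb E[qw]=\mathbb E|A|^2\ge\tfrac1d\,\mathbb E(w-q)^2.$$

Equivalently, $(d-1)\mathbb Ew^2\ge\mathbb Eq^2+\frac{d-4}2\mathbb E[qw]$. Add $\frac{(d-4)^2}{16}\mathbb Ew^2$ to both sides to obtain

$$\frac{d(d+8)}{16}\,\mathbb Ew^2\ \ge\ \mathbb E\Big(q+\frac{d-4}4w\Big)^2\ \ge\ (dj)^2.$$

Thus $g\ge\frac{4d}{d+8}j^2$. □

### B.2 Upper bounds in Theorem 2

*Proof.* Let $\pi(y)\propto\operatorname{sech}^3y$ on the line. Then

$$\pi'/\pi=-3\tanh y,\qquad\pi''/\pi=9-12\operatorname{sech}^2y.$$

The recursion $\int\operatorname{sech}^{k+2}=\frac k{k+1}\int\operatorname{sech}^k$ gives $\mathbb E\operatorname{sech}^2=3/4$ and $\mathbb E\operatorname{sech}^4=5/8$. Hence $J(\pi)=9/4$ and $\int(\pi'')^2/\pi=9$.

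Conditional Jensen gives $g(t)\le9/4$, and Fatou's lemma gives $\liminf_{t\downarrow0}j(t)\ge9/4$. Thus $\kappa_1\le4/9$. Taking a $d$-fold product multiplies $g$ by $d$ and preserves $j$, so $\kappa_d\le4d/9$.

Now let $d\ge3$. For $W>0$ independent of $G$, Hardy's inequality and $\mathbb E|G|^{-2}=1/(d-2)$ give

$$J\big(\operatorname{Law}(\sqrt W G)\big)\ge(d-2)^2\,\mathbb E|\sqrt WG|^{-2}=(d-2)\,\mathbb EW^{-1}.\tag{B.1}$$

Take $\Theta=\sqrt X\,G'$, where $X$ has density $x^2e^{-x}/2$. Then $\mathbb EX^{-1}=\mathbb EX^{-2}=1/2$. The law $p_t$ is the image of the law of $X+t$ under a fixed channel, so

$$g(t)\le\mathbb E(2/X-1)^2=1.$$

By (B.1), $\liminf_{t\downarrow0}j(t)\ge(d-2)/(2d)$. Thus $\kappa_d\le4d^2/(d-2)^2$. Using the first bound for $d\le13$ and the second for $d\ge14$ gives $\kappa_d\le6$. □

## C Global Separation Proofs

Put $F(\mu)=J(P_1\mu)/d\in(0,1]$. Constants in this appendix are absolute.

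### C.1 Stability of shrinkage

**Lemma 7.** *For probability measures $\mu,\mu'$ and $0<\epsilon<1$,*

$$\sqrt{F(\mu')}\ge(1-\epsilon)\sqrt{F(\mu)}-4\epsilon^{-1/2}\operatorname{Hel}(\mu,\mu').$$

*In particular, $F$ is continuous in Hellinger distance.*

*Proof.* Write $\nu=P_1\mu$, $J=J(\nu)$, $J'=J(P_1\mu')$, and $\eta=\operatorname{Hel}(\mu,\mu')$. Integration by parts and (A.1) give

$$\mathbb E_\nu q^2=-\mathbb E_\nu[q\operatorname{tr}A+2\rho^\top A\rho]\le(d+2)J\le3dJ.$$

Let $R^2=3d/\epsilon$ and $\phi=\rho\,\mathbf 1\{q\le R^2\}$. Then $S^2:=\mathbb E_\nu|\phi|^2\ge(1-\epsilon)J$. Define

$$m(x)=\mathbb E|\phi(x+G)|^2,\qquad\ell(x)=-\mathbb E[G\cdot\phi(x+G)].$$

We have $m\le R^2$, $|\ell|\le\sqrt{dm}$, and $\int m\,d\mu=\int\ell\,d\mu=S^2$.

Put $S'^2=\int m\,d\mu'$. Minkowski gives $S'\le S+R\eta$. By (A.1) and Cauchy–Schwarz,

$$\int\ell\,d\mu'\le\sqrt{J'}\,S',\qquad\Big|\int\ell\,d(\mu-\mu')\Big|\le\eta\sqrt d\,(S+S').$$

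Consequently,

$$(S-R\eta)(S+R\eta)\le S^2\le(\sqrt{J'}+2\eta\sqrt d)(S+R\eta).$$

Cancel $S+R\eta$, divide by $\sqrt d$, and use $2+\sqrt{3/\epsilon}\le4/\sqrt\epsilon$. □

### C.2 Averaging the noise level

Let $\xi$ be uniform on $[0,1]$, and write $\bar\mu=\mathbb E\,P_\xi\mu$.

**Lemma 8.** *For every $T>0$,*

$$F(\bar\mu)\ge F(P_{T+1}\mu)-\frac{F(\mu)}{4T}.$$

*Proof.* By Lemma 7 and truncation, we may assume that $\mu$ has compact support. Put $\nu_u=P_{1+u}\mu$ and $\bar\nu_u=\mathbb E\,\nu_{u+\xi}$. Let $Y$ have law $\nu_\xi$ given $\xi$.

Expand $\xi=\sum_{i\ge1}2^{-i}\xi_i$ in independent fair bits. The chain rule and independence, followed by (A.7) and (A.4), give

$$I(\xi;Y)\le\sum_iI\big(\xi_i;Y\mid(\xi_k)_{k\ne i}\big)\le\sum_i\frac12\cdot\frac{2^{-i}J(\nu_0)}4=\frac{J(\nu_0)}8.$$

De Bruijn's identity, monotonicity of $J$, and concavity of entropy now yield

$$\begin{aligned}\tfrac T2J(\bar\nu_0)&\ge h(\bar\nu_T)-h(\bar\nu_0)\\&\ge\mathbb E[h(\nu_{T+\xi})-h(\nu_\xi)]-I(\xi;Y)\\&\ge\tfrac T2J(\nu_{T+1})-\tfrac18J(\nu_0).\end{aligned}$$

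Divide by $Td/2$. □

In the rest of this appendix, $X\sim\mathrm{Gamma}(7)$ is independent of $\xi$.

**Lemma 9.** *Let $0<\epsilon\le1/6$, $L=\epsilon^{-4}$, $\tilde\mu=\mathbb E\,P_{\xi+LX}\mu$, and $\eta=\operatorname{Hel}(\mu,P_1\mu)$. Then*

$$\sqrt{F(\tilde\mu)}\ge(1-3\epsilon)\sqrt{F(\mu)}-48\epsilon^{-9/2}\eta.$$

*Proof.* Let $T=\lceil\epsilon^{-2}\rceil$. Contraction and the triangle inequality give $\operatorname{Hel}(\mu,P_{T+1}\mu)\le(T+1)\eta\le3L\eta$. Lemmas 7 and 8 imply

$$\sqrt{F(\bar\mu)}\ge(1-\tfrac32\epsilon)\sqrt{F(\mu)}-12\epsilon^{-1/2}L\eta.$$

For $0\le x\le1$, the measure $P_x\bar\mu$ is obtained from $\bar\mu=\int_0^1P_u\mu\,du$ by replacing $P_u\mu$ with $P_{u+1}\mu$ for $u<x$. Joint convexity gives $\operatorname{Hel}(\bar\mu,P_x\bar\mu)\le\eta$. Hence $\operatorname{Hel}(\bar\mu,P_x\bar\mu)\le(1+x)\eta$ for every $x\ge0$.

Since $\mathbb EX^2=56$, joint convexity also gives $\operatorname{Hel}(\bar\mu,\tilde\mu)\le9L\eta$. Apply Lemma 7 to this pair and combine the two estimates. □

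### C.3 Chords of the smoothed curve

**Lemma 10.** *For any prior $\pi'$ and $\ell>0$, let $\tilde p_t=\mathbb E\,P_{t+\ell X}\pi'$, with shrinkage rate $\tilde j$. For $0<s<t$,*

$$\|\partial_t\log\tilde p_t\|_{L^6(\tilde p_t)}\le\frac C\ell,\qquad\operatorname{Hel}(\tilde p_s,\tilde p_t)\ge\frac{\sqrt{\kappa_d}}2(t-s)\tilde j(t)-C\Big(\frac{t-s}\ell\Big)^3.$$

*Proof.* Let $\gamma(x)=x_+^6e^{-x}/720$. Then

$$\tilde p_t=\int\ell^{-1}\gamma\big((u-t)/\ell\big)\,P_u\pi'\,du.$$

For $k=1,2,3$, the ratio $r_k=\partial_t^k\tilde p_t/\tilde p_t$ is therefore a conditional expectation of $(-\ell)^{-k}\gamma^{(k)}(X)/\gamma(X)$. Since $|\gamma^{(k)}/\gamma|\le C(1+x^{-k})$ and $\mathbb EX^{-6}<\infty$,

$$\|r_k\|_{L^{6/k}(\tilde p_t)}\le C\ell^{-k}.$$

The case $k=1$ is the first claim. By Hölder,

$$\partial_t^3\sqrt{\tilde p_t}=\sqrt{\tilde p_t}\,\big(\tfrac12r_3-\tfrac34r_1r_2+\tfrac38r_1^3\big)$$

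has $L^2$ norm at most $C\ell^{-3}$. Taylor expansion at $m=(s+t)/2$ gives

$$\operatorname{Hel}(\tilde p_s,\tilde p_t)\ge\tfrac12(t-s)\sqrt{\tilde g(m)}-C(t-s)^3\ell^{-3},$$

where $\tilde g$ is the predictive sensitivity of this family. The family comes from the prior $\mathbb E\,P_{\ell X}\pi'$, so $\tilde g(m)\ge\kappa_d\tilde j(m)^2\ge\kappa_d\tilde j(t)^2$. □

### C.4 Full proof of Theorem 3

*Proof.* Rescale so that $t-s=1$, and put $\mu=p_s$. Then $j(t)=F(\mu)\le1$. If $\eta>6^{-11}$, the first claim holds by taking $C$ large.

Otherwise set $\epsilon=\eta^{1/11}$ and $L=\epsilon^{-4}$. Apply Lemma 10 with $\pi'=\bar\pi$ and $\ell=L$. Contraction gives $\operatorname{Hel}(\tilde p_s,\tilde p_t)\le\eta$, and $L^{-3}=\epsilon\eta$. Thus

$$F(\tilde\mu)=\tilde j(t)\le\frac2{\sqrt{\kappa_d}}(1+C\epsilon)\eta.$$

Lemma 9 gives $(1-3\epsilon)\sqrt{F(\mu)}\le\sqrt{F(\tilde\mu)}+48\epsilon\sqrt\eta$. Squaring and using $\kappa_d\ge4/9$ proves the first claim.

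The bound with $c_0$ follows from $\eta\le\sqrt2$, and the upper bound on $\eta^2$ is (A.4). For optimality, note that $\eta\le\frac12(t-s)\sqrt{g(s)}$. Choose $\pi,s$ nearly attaining $\kappa_d$ and let $t\downarrow s$. Lemma 7 shows that $j$ is continuous, so no smaller leading coefficient is possible. □

## D Proof of the Shrinkage–Overlap Circle

*Proof of Theorem 4.* Rescale so that $t-s=1$. Put $\mu=p_s$ and $\nu=P_1\mu$, so that $J(\nu)=da$.

**A score estimate.** By (A.1), $\nu(y+z)\ge\nu(y)e^{\rho(y)\cdot z-|z|^2/2}$. Averaging over a standard Gaussian $z$ gives

$$q(y)\le4\log\frac{P_1\nu(y)}{\nu(y)}+2d\log2.$$

In particular, $\rho$ grows at most linearly, because $\nu$ is bounded below by a multiple of $e^{-|y|^2}$. Data processing gives

$$\mathrm{KL}(P_1\nu\|\nu)\le\mathrm{KL}\big(\mathcal N(0,2I)\,\|\,\mathcal N(0,I)\big)=\tfrac d2(1-\log2).$$

Hence $\int q\,dP_1\nu\le2d$.

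Define the smooth field $v(x)=\mathbb E\rho(x+G)$. Its derivatives are $\partial_kv_i(x)=\mathbb E[G_k\rho_i(x+G)]$. Bessel's inequality for $1,G_1,\dots,G_d$ gives $|v|^2+|\nabla v|^2\le P_1q$. By (A.3),

$$\mathbb E_\nu\mathcal Dv=0,\qquad\mathbb E_\nu(\mathcal Dv)^2\le2d.$$

**The upper bound.** We have

$$\int\mathbb E|G+\rho(x+G)|^2\,d\mu(x)=d(1-a),\qquad\int\mathbb E|G+\rho(x)|^2\,d\nu(x)=d(1+a).$$

The first identity follows from (A.1). Cauchy–Schwarz gives

$$\begin{aligned}d\sqrt{1-a^2}&\ge\int\sqrt{\mu\nu}\;\mathbb E\big[(G+\rho(x+G))\cdot(G+\rho(x))\big]\,dx\\&=dB+\int\sqrt{\mu\nu}\;\mathcal Dv\\&=dB+\big\langle\sqrt\mu-B\sqrt\nu,\ \sqrt\nu\,\mathcal Dv\big\rangle\\&\ge dB-\sqrt{1-B^2}\,\sqrt{2d}.\end{aligned}$$

This proves the inequality and the upper bound on the limit.

**Achievability.** Fix $0<r<1$. Let $\Pr(W=k)\propto k^2r^{2k}$ for integers $k\ge1$, and set $\Theta=\sqrt{W-1}\,G'$. Data processing shows that the overlap of $p_s$ and $p_{s+1}$ is at least that of $W-1$ and $W$. Thus

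$$B\ge\frac{\sum_kk(k+1)r^{2k+1}}{\sum_kk^2r^{2k}}=\frac{2r}{1+r^2}.$$

By (B.1), $a\ge(1-2/d)\,\mathbb E(W+s)^{-1}$. As $d\to\infty$ and $s\downarrow0$, this lower bound tends to

$$\mathbb EW^{-1}=\frac{1-r^2}{1+r^2}.$$

The squares of the last two displayed values sum to one. Let $(1-r^2)/(1+r^2)$ decrease to $a_0$. □

## E Compression Proofs

Let $N,N'$ be conditionally independent copies given $Z$. Then $\mathbb E(N-N')^2=2\operatorname{mmse}(N\mid Z)$, and likewise for $\log N$. Since $I(N;Y_E\mid Z)=\mathbb E\int\operatorname{Ent}(p_N(y)\mid Z)\,dy$, inequality (A.5) gives

$$I(N;Y_E\mid Z)\ge\tfrac12\,\mathbb E\operatorname{Hel}^2(p_N,p_{N'}).\tag{E.1}$$

### E.1 Full proof of Theorem 5

*Proof.* **Lower bound.** Constants here depend only on $b,b_*$. Let $j(b_*)=x$.

Suppose first that $\operatorname{Hel}(p_s,p_t)\ge2(t-s)x$ for all $0<s<t\le b$. Then (E.1) gives the lower bound $4x^2\operatorname{mmse}(N\mid Z)$. This suffices because $\kappa_d\le6$.

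Otherwise take a pair violating this inequality. Let $\delta$ be the least positive integer multiple of $t-s$ with $\delta\ge(b_*-b)/2$. Then $s+\delta\le b_*$, so contraction and the triangle inequality give

$$\operatorname{Hel}(p_{b_*-\delta},p_{b_*})\le2\delta x.$$

Set $\epsilon=x^{1/11}$, $L=\epsilon^{-4}$, and $\tilde p_u=\mathbb E\,p_{u+\delta(\xi+LX)}$, with $\xi,X$ as in Appendix C. Lemma 9, applied in time units of $\delta$, gives

$$\sqrt{\delta\tilde j(b_*)}\ge(1-3\epsilon)\sqrt{\delta x}-96\epsilon^{-9/2}\delta x=(1-O(\epsilon))\sqrt{\delta x}.$$

Since $L^{-3}=\epsilon x$ and $\tilde j$ is nonincreasing, Lemma 10 now gives, for all $u,u'\in(0,b]$,

$$\operatorname{Hel}(\tilde p_u,\tilde p_{u'})\ge(1-O(\epsilon))\frac{\sqrt{\kappa_d}}2|u-u'|\,x.\tag{E.2}$$

We next remove the region where these densities differ substantially. Put $\zeta=\epsilon^{1/3}$ and $f_u=\tilde p_u^{1/6}$. Define

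$$\mathcal B=\Big\{y:\inf_{0<u\le b}f_u(y)<(1-\zeta)\sup_{0<u\le b}f_u(y)\Big\}.$$

On $\mathcal B$ we have $\zeta\sup_uf_u\le\int_0^b|\partial_uf_u|\,du$. Lemma 10 gives $\|\partial_uf_u\|_{L^6(dy)}\le C/L$. By Minkowski, $\tilde p_u(\mathcal B)\le C(\zeta L)^{-6}$. Hölder then gives

$$\|\mathbf 1_{\mathcal B}\,\partial_u\sqrt{\tilde p_u}\|_2\le CL^{-1}(\zeta L)^{-2}=C\zeta x.$$

Thus (E.2) remains true with $O(\zeta)$ in place of $O(\epsilon)$ when the Hellinger integral is restricted to $\mathcal B^c$.

On $\mathcal B^c$, inequality (A.6) applies with $\lambda=(1-\zeta)^6$. An observation with law $\tilde p_N$ is obtained by adding independent noise to $Y_E$. Data processing therefore yields

$$I(N;Y_E\mid Z)\ge(1-O(\zeta))\frac{\kappa_d}4x^2\,\mathbb E(N-N')^2,$$

which is the required lower bound.

**Upper bound.** Fix $d$ and $\theta>0$. Choose a family $p^0$ and a time $t_0$ with $g_0(t_0)\le(\kappa_d+\theta)j_0(t_0)^2$. Let $\pi$ be the dilation of $p^0_{t_0}$ by $\sqrt M$. Then $p_t$ is the same dilation of $p^0_{t_0+t/M}$, and

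$$x=j(b_*)=\frac{j_0(t_0+b_*/M)}M\sim\frac{j_0(t_0)}M.$$

By continuity, this takes every sufficiently small positive value.

For $u,u'\ge t_0$ near $t_0$, the ratio $r=p^0_u/p^0_{u'}$ is a conditional expectation of the corresponding Gaussian noise likelihood ratio. Taylor expansion of that ratio and conditional Jensen give, under $p^0_{u'}$,

$$\mathbb E|r-1|^3=O(|u-u'|^3),\qquad\|r-1-(u-u')\,\partial_{u'}\log p^0_{u'}\|_2=O(|u-u'|^2).$$

Since $r\log r-r+1\le\frac12(r-1)^2+|r-1|^3$ and $g_0$ is nonincreasing,

$$\mathrm{KL}(p^0_u\|p^0_{u'})\le\tfrac12g_0(t_0)(u-u')^2+O(|u-u'|^3).$$

Use the decoder $p_{\hat N}$ with $\hat N=\mathbb E[N\mid Z]$. Uniformly in $Z$,

$$I(N;Y_E\mid Z)\le\mathbb E\,\mathrm{KL}(p_N\|p_{\hat N})\le\Big(\frac{\kappa_d+\theta}2+o(1)\Big)x^2\operatorname{mmse}(N\mid Z).$$

Finally let $\theta\downarrow0$. □

### E.2 Full proof of Theorem 6

*Proof.* **(a)** Stam's inequality gives

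$$j(t)\ge t^{-1}\exp\big(-2I(\Theta;\Theta+\sqrt t\,G)/d\big).$$

Both $j(t)$ and this mutual information are nonincreasing in $t$. Hence $j(t)\ge1/(\Lambda\max\{1,t\})$.

Put $Q=|N-N'|/\max\{1,N,N'\}$. Theorem 3 and (E.1) give

$$\mathbb EQ^2\le2c_0^{-2}\Lambda^2D_P^*(Z).$$

With $W=|\log N-\log N'|$, we have

$$Q\ge\min\{1,N\}(1-e^{-W})\ge\min\{1,N\}\frac W{1+W}.$$

It follows that

$$W^2\le Q^{2\alpha}(1+W)^2\max\{1,N^{-2}\}.$$

Since $W\le|\log N|+|\log N'|$, every moment of the factor multiplying $Q^{2\alpha}$ is bounded in terms of the law of $N$. Hölder's inequality and $\mathbb EW^2=2D_E^*(Z)$ prove the stated bound. Under the stated condition on $D_E$, every predictively feasible encoder is jointly feasible, so $\Delta R_E=0$.

**(b)** By (a) with $\alpha=1/2$, separation requires $\Lambda>D_E/(K\sqrt D)$. This proves the lower bound on information gain.

For the upper bound we follow the rate comparison in (1), with the Gaussian bottleneck function (5)

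$$\mathcal R(D)=\frac12\log\frac{\sigma_U^2}{\tau^2(e^{2D}-1)}.$$

The conditional entropy power inequality (2) states that $e^{2h(Y_P\mid Z)}\ge e^{2h(U\mid Z)}+2\pi e\tau^2$. Every predictively feasible encoder has $I(U;Y_P\mid Z)\le D$, and hence $I(U;Z)\ge\mathcal R(D)$. Epistemic fidelity requires $I(V;Z)\ge r_E:=\frac12\log(c^2\sigma_V^2/D_E)>0$. Independence of $U,V$ gives

$$R_{P,E}(D,D_E)\ge\mathcal R(D)+r_E.$$

Take $\Theta=\sqrt{MX/3}\,G'$ with $X\sim\mathrm{Gamma}(3)$, so that its covariance is $MI_d$. For $u\ge0$, the inequality $\log(1+z)\ge z-z^2/2$ gives

$$\mathrm{KL}\big(\operatorname{Law}(X+u)\,\|\operatorname{Law}(X)\big)=u-2\,\mathbb E\log(1+u/X)\le u^2/2.$$

By data processing, in every dimension,

$$I(V;Y_E)\le\mathbb E\,\mathrm{KL}(p_N\|\pi)\le\delta:=\frac{9\,\mathbb EN^2}{2M^2}.$$

If $\delta<D$, encoding only $U$ through a Gaussian test channel gives $R_P(D)\le\mathcal R(D-\delta)$. Therefore

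$$\Delta R_E\ge r_E-\frac12\log\frac{e^{2D}-1}{e^{2(D-\delta)}-1}\ge r_E-\delta-\frac12\log\frac D{D-\delta}.$$

Choose $\epsilon\in(0,1)$ with $\epsilon-\frac12\log(1-\epsilon)<r_E$, and choose $M$ so that $\delta=\epsilon D$. Since $D\le1$, this gives $\Delta R_E>0$ with $M=O(D^{-1/2})$. Consequently,

$$\mathcal I(\pi)/d\le\tfrac12\log(1+M)\le\tfrac14\log(1/D)+O(1).$$

Finally, every separating prior has $1+M\ge\Lambda>D_E/(K\sqrt D)$. Together with the construction, this shows that the least average variance is of order $D^{-1/2}$ as $D\downarrow0$, uniformly in $d$. □
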